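\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wg}{\widehat{g}}

\title{A Short Proof that the Price of Anarchy is Unbounded\\ for Superpolynomial Latency Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unsplittable congestion games with positive non-decreasing latency functions. Kannan, Busch and Spirakis showed that, for two classes of superpolynomial latencies, the price of anarchy ($PoA$) grows without bound with the number of players. Their proof derives a general formula for the $PoA$ and then estimates it for each class.

We give a direct proof that compares two states of a Pigou-type network. It covers every superpolynomial latency $l$, with $l$ on all resources and any prescribed common player weight. It also identifies the threshold: such games have bounded $PoA$ exactly when $l(2x)=O(l(x))$ as $x\to\infty$. The network grows with the number of players, but a fixed set of resources suffices if $l$ is in the faster of the two classes, or if one resource may have a different fixed latency. For equal weights we also give a short proof of a discrete form of the general formula, tight within a factor of two. We show that four accompanying claims of the original paper need correction.
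\end{abstract}

\section{Introduction}

In an unsplittable congestion game every player selects a set of resources and places its whole weight on each of them. A resource has a latency that depends on the total weight it carries, and a player pays the sum of the latencies it meets. The resources may be the links of a route, or the machines that run the parts of a job. The price of anarchy compares the total weighted latency of the worst pure Nash equilibrium with that of the best state. We ask for which latencies this ratio stays bounded as players are added.

Congestion games go back to Rosenthal \cite{Ros}, and the price of anarchy to Koutsoupias and Papadimitriou \cite{KP}. For nonatomic traffic, Roughgarden \cite{R03} showed that Pigou's two-link network \cite{Pigou} is the worst case when constant latencies are allowed. Unsplittable games with polynomial latencies were analyzed in \cite{Aland,AAE,CK}. For general latencies, the worst-case $PoA$ has been expressed as the value of an optimization problem in \cite{R09,CPM} for equal weights, and in \cite{BGR} for arbitrary weights under closure assumptions. Czumaj, Krysta and V\"ocking \cite{CKV} characterized boundedness for the maximum-cost objective on parallel links, by a growth condition of the kind used here. Colini-Baldeschi, Cominetti and Scarsini \cite{CCS} found a fixed two-link nonatomic network whose $PoA$ is unbounded as the demand grows.

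The closest work is that of Kannan, Busch and Spirakis \cite{KBS}, whose main theorem is that the $PoA$ is unbounded for superpolynomial latencies. They balance a cyclic game with many parameters to obtain a formula for the $PoA$. They then treat two classes of functions separately, the slower one by differentiating the formula and estimating its maximizer. We know of no later proof. Deriving the theorem from \cite{R09,CPM} would likewise take a general tightness theorem followed by an estimate of the resulting program. The proof below needs no formula, optimization, differentiation or division into classes.

\section{Contributions: A Doubling Criterion for PoA Boundedness}

A \emph{latency} is a non-decreasing function $l:(0,\infty)\to(0,\infty)$. It need not be continuous.

\begin{definition}
A latency $l$ is \emph{superpolynomial} if there is no $p$ with $l(x)=O(x^p)$. It is \emph{doubling} if $l(2x)=O(l(x))$. Both conditions refer to $x\to\infty$.
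\end{definition}

Iterating $l(2x)\le Dl(x)$ gives $l(x)=O(x^{\log_2D})$, so a superpolynomial latency is never doubling. Three classes are singled out in \cite{KBS}; the first two consist of superpolynomial functions.
\begin{itemize}
\item $\cL_1$: latencies with $\lim_{x\to\infty}l(x+i)/l(x)\in(1,\infty]$ for every $i>0$, such as $2^x$.
\item $\cL_2$: the latencies $a\exp(\log^{1+\eta}x)$ with $a,\eta>0$. We give them the value $a$ on $(0,1]$.
\item $\cL_3$: latencies that are bounded above by a polynomial.
\end{itemize}

Our main result contains the unboundedness theorems of \cite[Theorems 1 and 2]{KBS}.

\begin{result}\label{res:main}
Fix a latency $l$ and a weight $w>0$, however small. Consider the games in which all resources have latency $l$ and all players have weight $w$.
\begin{enumerate}
\item If $l$ is not doubling, in particular if it is superpolynomial, then the $PoA$ of these games becomes arbitrarily large as the number of players grows.
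\item If $l$ is doubling, then their $PoA$ is at most a constant depending only on $l$ and $w$.
\end{enumerate}
\end{result}

The whole proof of part 1 is Lemmas~\ref{lem:jump} and~\ref{lem:pigou}, and that of part 2 is Lemma~\ref{lem:doubling}. The rest of the paper recovers the other assertions of \cite{KBS}, starting with growth rates and fixed resources.

\begin{result}\label{res:rates}
Let all $N$ players have a fixed weight $w$.
\begin{enumerate}
\item If $l$ is not doubling, the $PoA$ is unbounded on two parallel links, one with latency $l$ and the other with a suitable fixed latency $\bar l\ge l$.
\item If $l\in\cL_1$, the $PoA$ can grow exponentially in $N$ on a fixed set of resources of latency $l$.
\item If $l\in\cL_2$, the worst $PoA$ with any number of resources of latency $l$ is $\Theta(\log^\eta N/\log\log N)$.
\end{enumerate}
\end{result}

To state the general formula, fix a non-empty family $\cF$ of latencies and a weight $w$. A \emph{type} is a triple $(l,j,t)$ with $l\in\cF$ and $j,t\in\{0,w,2w,\dots\}$. It describes a resource with congestion $j$ in an equilibrium and $t$ in an optimum. With the convention $0\cdot l(0)=0$, put
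\[
A=j\,l(j),\qquad B=t\,l(j+w),\qquad C=t\,l(t),
\]
and define the following suprema over types:
\begin{equation}\label{eq:par}
\wg=\sup_{t>0}\frac{B-A}{C},\qquad
g^*=\sup_{t>0,\ A\le B}\frac AC,\qquad
W=\sup_{A>B}\frac{\wg A}{\wg C+A-B}.
\end{equation}
The type $(l,0,w)$ shows that $\wg\ge1$. If $\wg=\infty$, we set $W=\infty$. These are the quantities of \cite[Result 1]{KBS}, adapted to the congestions that players of weight $w$ can produce.

\begin{result}\label{res:formula}
The supremum $P$ of the $PoA$ over games with latencies in $\cF$ and all weights equal to $w$ satisfies
\[
\max(g^*,W)\le P\le g^*+W.
\]
The upper bound extends to arbitrary weights in $(0,w]$ if \eqref{eq:par} is taken over all real $j,t\ge0$, with $B=t\,l(j+i)$ for every $0<i\le\min(t,w)$, and $B=0$ when $t=0$.
\end{result}

\noindent\emph{Remark.} Our statements depart from \cite{KBS} in four places. The Appendix shows that in each case the stronger claim is false.
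\begin{enumerate}
\item[(a)] The $PoA$ is not bounded for every latency in $\cL_3$. The correct condition is doubling, which holds for the polynomial and polynomial-logarithmic examples of \cite{KBS}.
\item[(b)] For $l\in\cL_2$ and a fixed common weight, the $PoA$ is bounded on any fixed set of resources that all have latency $l$. So Result~\ref{res:rates}(1) needs its second latency.
\item[(c)] The logarithmic rate stated in the proof of \cite[Theorem 2]{KBS} is too large, for a fixed common weight, by a $\log\log$ factor.
\item[(d)] The formula of \cite[Result 1]{KBS}, which ranges over real congestions, is not an identity. It can be larger or smaller than the true worst case.
\end{enumerate}

\section{Game Formulation}

A game $G$ has finitely many players and resources. Player $\pi$ has a weight $w_\pi>0$ and a collection of strategies, each a non-empty set of resources. Resource $r$ has a latency $l_r$. A \emph{state} $S$ gives every player one of its strategies $S_\pi$. The \emph{congestion} $j_r$ is the total weight of the players that use $r$ in $S$. The player cost and the social cost are
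\[
pc_\pi(S)=\sum_{r\in S_\pi}l_r(j_r),\qquad
SC(S)=\sum_\pi w_\pi\,pc_\pi(S)=\sum_r j_r\,l_r(j_r).
\]
A state is an \emph{equilibrium} if no player can lower its cost by changing only its own strategy. An \emph{optimum} $S^*$ minimizes $SC$. For a game that has an equilibrium, $PoA(G)$ is the maximum of $SC(S)/SC(S^*)$ over equilibria $S$.

\section{Preliminaries}

All our upper bounds start from one standard inequality \cite{AAE,CK}. Let $j_r$ and $t_r$ be the congestions in an equilibrium $S$ and an optimum $S^*$, and put
\[
A_r=j_r\,l_r(j_r),\qquad B_r=\sum_{\pi:\,r\in S^*_\pi}w_\pi\,l_r(j_r+w_\pi),\qquad C_r=t_r\,l_r(t_r).
\]
Player $\pi$ does not gain by moving to $S^*_\pi$, so $pc_\pi(S)\le\sum_{r\in S^*_\pi}l_r(j_r+w_\pi)$. Multiplying by $w_\pi$ and summing gives
\begin{equation}\label{eq:nash}
SC(S)=\sum_rA_r\le\sum_rB_r,\qquad\text{while}\qquad SC(S^*)=\sum_rC_r.
\end{equation}

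For the main lower bound we need a congestion at which removing a small fraction of the players removes most of the latency. Fix $l$ and $w$. For $0<\epsilon<1$, call $x$ an \emph{$\epsilon$-jump} if
\[
x\ge 2w/\epsilon\qquad\text{and}\qquad l(x)\le\epsilon\,l\big((1+\epsilon)x\big).
\]
The integers $n=\lceil(1+\epsilon)x/w\rceil$ and $k=\lfloor x/w\rfloor$ then satisfy
\begin{equation}\label{eq:jump}
l(kw)\le\epsilon\,l(nw)\qquad\text{and}\qquad n-k\le\epsilon x/w+2\le2\epsilon n.
\end{equation}

\begin{lemma}\label{lem:jump}
If $l$ is not doubling, it has arbitrarily large $\epsilon$-jumps for every $0<\epsilon<1$.
\end{lemma}
\begin{proof}
Otherwise $l((1+\epsilon)x)<l(x)/\epsilon$ for all large $x$. Choose an integer $s$ with $(1+\epsilon)^s\ge2$. Then $l(2x)\le\epsilon^{-s}l(x)$ for all large $x$, so $l$ is doubling.
\end{proof}

\section{Price of Anarchy Lower Bounds}

We use Pigou's network, with its constant link replaced by long paths of ordinary links. A single link is set against long paths in a similar way in the bottleneck games of \cite{KBV}.

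In the game $G_n$, there are $n$ players of weight $w$ with a common source and destination. Put $c=l(nw)$. The two nodes are joined by one direct link and by $n$ disjoint detours of $\lfloor c/l(w)\rfloor+1$ links each. Every link has latency $l$.

\begin{lemma}\label{lem:pigou}
If $x$ is an $\epsilon$-jump and $n=\lceil(1+\epsilon)x/w\rceil$, then $PoA(G_n)\ge1/(5\epsilon)$.
\end{lemma}
\begin{proof}
The direct link costs its users at most $c$, and a detour costs more than $c$. So in the unique equilibrium everyone takes the direct link, at social cost $nwc$.

Now leave $k=\lfloor x/w\rfloor$ players on the direct link and give each of the others its own detour. By \eqref{eq:jump}, those who stay pay at most $\epsilon c$ each. At most $2\epsilon n$ players leave, and they pay at most $c+l(w)\le2c$ each. This state has social cost at most $5\epsilon\,nwc$.
\end{proof}

The next lemma serves Result~\ref{res:formula} and plays no part in the main theorem. Its game is the cyclic construction of \cite{Aland,R09,KBS}. Repeating cycles takes the place of tuning their parameters.

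\begin{lemma}\label{lem:ring}
If a finite list of types, with repetitions allowed, has $\sum A\le\sum B$ and $\sum C>0$, then $P\ge\sum A/\sum C$. Consequently $P\ge\max(g^*,W)$.
\end{lemma}
\begin{proof}
We may assume $\sum A>0$. Take $N$ players, where $Nw\ge j+t$ for every entry $(l,j,t)$ of the list. For each entry create a cycle of $N$ resources of latency $l$. On every cycle, the first strategy of player $p$ takes $j/w$ consecutive resources starting at position $p$, and its second strategy takes the next $t/w$.

When all use their first strategy, the congestions are the numbers $j$. Each player pays $\sum A/w$ and would pay $\sum B/w$ after switching. So this is an equilibrium, of social cost $N\sum A$. When all use their second strategy, the social cost is $N\sum C$. This proves the first claim.

Lists with one entry give $P\ge g^*$. Next take a type with $A>B$, and another with $C'>0$ and $\gamma=(B'-A')/C'>0$. List the first $m$ times and the second $\lceil m(A-B)/(B'-A')\rceil$ times. Letting $m\to\infty$ gives
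\[
P\ge\frac{A}{C+(A-B)/\gamma}.
\]
Letting $\gamma\to\wg$ gives $P\ge W$. (If $\wg=\infty$, use $(l,w,0)$ as the first type.)
\end{proof}

By \eqref{eq:nash}, the resources of any game with weights $w$ form such a list. Hence $P$ is exactly the supremum of $\sum A/\sum C$ over these lists, which is a form of the characterizations in \cite{R09,CPM}.

\section{Price of Anarchy Upper Bounds}

Both bounds follow the smoothness method \cite{R09}: prove an inequality for one resource and sum it.

\begin{lemma}\label{lem:doubling}
Suppose that every latency of $G$ satisfies $l(2x)\le Dl(x)$ whenever $x$ is at least the smallest player weight. Then $PoA(G)\le2D^s$, where $s=\lceil\log_2(3D)\rceil$.
\end{lemma}
\begin{proof}
Note that $D\ge1$. Consider a resource with $t>0$, dropping the subscript $r$. We have $B\le t\,l(j+t)$, and $t$ is at least the smallest weight. If $j\ge2Dt$, then $B\le t\,l(2j)\le Dt\,l(j)\le A/2$. Otherwise $j+t\le2^st$, and $B\le D^sC$. So $B\le A/2+D^sC$, which also holds when $t=0$. Now \eqref{eq:nash} gives $SC(S)\le SC(S)/2+D^sSC(S^*)$.
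\end{proof}

\begin{lemma}\label{lem:upper}
In both settings of Result~\ref{res:formula}, $PoA(G)\le g^*+W$.
\end{lemma}
\begin{proof}
Assume that $g^*$ and $W$ are finite. Every type satisfies
\begin{equation}\label{eq:point}
A\le g^*C+W\Big(C+\frac{A-B}{\wg}\Big).
\end{equation}
Indeed, if $A>B$, the second term is at least $A$ by the definition of $W$. If $A\le B$, the first term is at least $A$, and the second is non-negative by the definition of $\wg$.

With equal weights, $(A_r,B_r,C_r)$ are the values of a type. With unequal weights and $t_r>0$, the number $B_r$ is the average of the values $t_r\,l_r(j_r+w_\pi)$ with coefficients $w_\pi/t_r$, and \eqref{eq:point} is affine in $B$. So \eqref{eq:point} holds for every resource. Sum it over $r$ and apply \eqref{eq:nash}.
\end{proof}

\section{$PoA$: Functional Characterizations}

Lemmas~\ref{lem:ring} and~\ref{lem:upper} prove Result~\ref{res:formula}. We now deduce Results~\ref{res:main} and~\ref{res:rates}, which do not depend on it. In Theorems~\ref{thm:main}--\ref{thm:L2}, all players have the same arbitrary fixed weight $w>0$.

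\begin{theorem}\label{thm:main}
If $l$ is not doubling, in particular if it is superpolynomial, then $\limsup_{n\to\infty}PoA(G_n)=\infty$.
\end{theorem}
\begin{proof}
For each $0<\epsilon<1$, Lemmas~\ref{lem:jump} and~\ref{lem:pigou} give arbitrarily large $n$ with $PoA(G_n)\ge1/(5\epsilon)$.
\end{proof}

Since $G_n$ has only one equilibrium, the price of stability is unbounded too. To keep the network fixed, we replace the detours by one link with a step latency, a device used in \cite{CCS}.

\begin{theorem}\label{thm:two}
If $l$ is not doubling, there is a latency $\bar l\ge l$ such that the $PoA$ on two parallel links with latencies $l$ and $\bar l$ is unbounded as the number of players grows.
\end{theorem}
\begin{proof}
Put $n_0=0$ and $\epsilon_i=1/(i+2)$. For $i\ge1$, use Lemma~\ref{lem:jump} to choose $n_i,k_i$ satisfying \eqref{eq:jump} for $\epsilon_i$, with $n_{i-1}\le\epsilon_in_i$. Let $\bar l$ equal $c_i=l(n_iw)$ on $(n_{i-1}w,n_iw]$.

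Place $n_i$ players on the first link and $n_{i-1}$ on the second. Everyone pays at most $c_i$ and would pay at least $c_i$ after switching. So this is an equilibrium, of social cost at least $n_iwc_i$. If only $k_i$ players stay on the first link, they pay at most $\epsilon_ic_i$ each. The second link then has at most $3\epsilon_in_i\le n_i$ players, who pay at most $c_i$ each. Hence $PoA\ge1/(4\epsilon_i)$.
\end{proof}

\begin{theorem}\label{thm:L1}
For $l\in\cL_1$ there is an integer $q\ge1$ such that, for all large $n$, some game with $2q+1$ resources of latency $l$ and $(2q+1)n$ players has $PoA\ge(1+1/q)^n$.
\end{theorem}
\begin{proof}
Choose $q$ with $q\,l(x+w)\ge(q+1)\,l(x)$ for all large $x$, and arrange the resources in a cycle. For each arc of $q+1$ resources, introduce $n$ players who choose between that arc and its complement. The state in which all take their arcs has congestion $(q+1)nw$ everywhere, and it is an equilibrium by the choice of $q$. The complements give congestion $qnw$ everywhere. Thus $PoA\ge l((q+1)nw)/l(qnw)\ge(1+1/q)^n$.
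\end{proof}

\begin{theorem}\label{thm:L2}
For $l\in\cL_2$ we have $PoA(G_n)=\Omega(\log^\eta n/\log\log n)$. This order is the largest possible for games with $n$ players and all latencies equal to $l$.
\end{theorem}
\begin{proof}
Put $u=\log^\eta n$, $\epsilon=4(\log u)/u$ and $x=nw/(1+\epsilon)$. For large $n$ we have $0<\epsilon<1$, $x\ge2w/\epsilon$, and
\[
\log\frac{l((1+\epsilon)x)}{l(x)}\ge\log(1+\epsilon)\cdot\log^\eta x\ge\frac\epsilon2\cdot\frac u2=\log u\ge\log\frac1\epsilon.
\]
So $x$ is an $\epsilon$-jump, and Lemma~\ref{lem:pigou} gives $PoA(G_n)\ge u/(20\log u)$. The matching upper bound is part (c) of the Appendix.
\end{proof}

Finally we turn to the bounded case. In the examples below, $\log x$ stands for $\max(1,\log x)$, so that the latencies are positive.

\begin{theorem}\label{thm:bounded}
If $l$ is doubling, then games with latency $l$ and all weights at least $w$ have $PoA$ bounded in terms of $l$ and $w$. Games with arbitrary weights and latencies of the form $(\sum_{q=0}^da_qx^q)(\sum_{q=0}^mb_q\log^qx)$, where $a_q,b_q\ge0$, have $PoA$ bounded in terms of $d+m$.
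\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:doubling}. In the first case $D=\sup_{x\ge w}l(2x)/l(x)$ is finite, because $l$ is doubling, positive and non-decreasing. In the second case $D=2^{d+m}$ works for all $x>0$.
\end{proof}

\section{Conclusions}

For a single latency and a fixed common weight, the price of anarchy is bounded exactly when the latency is doubling. When it is not, the networks $G_n$ already show this. One question left open is which latencies give unbounded $PoA$ on a fixed set of identical resources. Those in $\cL_1$ do, and those in $\cL_2$ do not.

\appendix
\section{Appendix}

We prove the four items of the Remark in Section 2. In (b) and (c), all resources have the same latency $l\in\cL_2$, all $N$ players have weight $w$, and we set $l(0)=a$. Let $h(x)=\max\{1,(1+\eta)\log^\eta x\}$ for $x\ge1$, and $h(x)=1$ for $x<1$. Then $h$ is non-decreasing and $xl'(x)/l(x)\le h(x)$, with equality for large $x$. Therefore
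\begin{equation}\label{eq:elastic}
l(x)\le(x/y)^{h(x)}\,l(y)\qquad(0<y\le x).
\end{equation}

\paragraph{(a) A polynomially bounded latency with unbounded $PoA$.}
Let $l$ interpolate $x^2$ linearly between the points $0,1!,2!,3!,\dots$. It is continuous, convex and strictly increasing. For $k\ge1$ and $k!\le x\le(k+1)!$ we have $l(x)\le((k+1)!)^2\le4x^4$, so $l\in\cL_3$. But $l(2\cdot k!)/l(k!)=k+3$, so $l$ is not doubling and Theorem~\ref{thm:main} applies. \hfill$\Box$

\paragraph{(b) On $m$ resources, the $PoA$ is bounded in terms of $l$, $w$ and $m$.}
There are finitely many games for each $N$, so let $N\to\infty$. The numbers $X=\max_rj_r$ and $Y=\max_rt_r$ lie in $[Nw/m,Nw]$, so $h(X)\sim h(Y)$. We use the potential $\Lambda(x)=\int_0^xl$ of \cite{BMW}. L'H\^opital's rule gives $\Lambda(x)\sim x\,l(x)/h(x)$. By the convexity of $\Lambda$ and by \eqref{eq:nash},
\[
\sum_r\big(\Lambda(j_r)-\Lambda(t_r)\big)\le\sum_r(j_r-t_r)\,l(j_r)\le\sum_rt_r\big(l(j_r+w)-l(j_r)\big).
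\]
The derivative $l'$ is continuous and eventually increases to infinity. So for large $N$ the right side is at most
\[
mNw^2\,l'(X+w)=O\big(h(X)\,l(X)\big)=o(\Lambda(X)).
\]
Hence $\Lambda(X)\le(m+o(1))\Lambda(Y)$, and so $Xl(X)\le(m+o(1))Yl(Y)$. Since $SC(S)\le mXl(X)$ and $SC(S^*)\ge Yl(Y)$, the $PoA$ is at most $m^2+o(1)$. \hfill$\Box$

\paragraph{(c) If no congestion exceeds $J$, the $PoA$ is $O(\log^\eta J/\log\log J)$ as $J\to\infty$.}
One may always take $J=Nw$. Put $d=h(J+w)$ and $\delta=(\log d)/d$. We show that every resource satisfies $B-e^{-\delta}A\le KC$, where $K$ depends only on $l$ and $w$. Then \eqref{eq:nash} gives $PoA\le K/(1-e^{-\delta})=O(d/\log d)$, as required.

If $t=0$ or $t\ge j+w$, then $B\le C$. Otherwise $w\le t\le j$. Put
\[
h=h(j+w),\qquad u=\log\frac{j+w}{t},\qquad s=\frac{(h+1)w}{j},\qquad v=\delta+s-u.
\]
By \eqref{eq:elastic}, $B\le e^{hu}C$ and $A\ge e^{u-s}B$. So $B-e^{-\delta}A\le(1-e^{-v})B$. This is non-positive if $v\le0$. If $v>0$, it is at most
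\[
ve^{hu}C=ve^{-hv}e^{h\delta}e^{hs}C\le\frac{e^{h\delta}}{h}\,e^{hs}C.
\]
The factor $e^{h\delta}/h$ is convex in $h\in[1,d]$, so it is at most $\max(e^\delta,1)\le2$. The exponent $hs=h(h+1)w/j$ is bounded over all $j\ge w$. \hfill$\Box$

\paragraph{(d) The formula over real congestions is not exact.}
The formula of \cite[Result 1]{KBS} maximizes $\wg A/(\wg C+A-B)$, with $B=t\,l(j+i)$, over the latencies of the family and over real triples $(j,t,i)$. A triple is admitted if $0<i\le\min(t,w)$ and some $x\in[t,j]$ satisfies $x\,l(x)=t\,l(x+i)$. The parameter $\wg$ is computed over real congestions, separately for each latency. We take $w=1$.

\emph{The formula can be too large.} Let $l$ equal $1$ on $(0,3/2]$, $3$ on $(3/2,3)$, and $4$ on $[3,\infty)$. The triple $(2,3/2,1)$ has $A=B=6$ and $C=3/2$, so the formula is at least $4$. However, in any game with latency $l$ and weights at most $1$, every resource satisfies $6B_r\le A_r+19.5\,C_r$. For $t_r>3/2$ this follows from $B_r\le4t_r$ and $C_r\ge3t_r$. Otherwise $C_r=t_r$, and there are three cases.
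\begin{itemize}
\item If $j_r<2$, then $B_r\le3t_r$.
\item If $2\le j_r<9/4$, then $A_r\ge6$. Also $B_r\le3t_r+1$, because at most one user of $r$ in $S^*$ has weight above $3/4$.
\item If $j_r\ge9/4$, then $A_r\ge27/4\ge4.5\,t_r$ and $B_r\le4t_r$.
\end{itemize}
By \eqref{eq:nash}, every such game has $PoA\le3.9$.

\emph{The formula can be too small.} Let $l_1$ equal $1$ on $(0,1]$ and $3$ beyond, and let $l_2(x)=x$. For $l_1$ we have $\wg=3$ and $B\le3C$, so the formula is at most $3$. For $l_2$ we have $\wg=5/4$, and admitted triples have $A\ge B$. With $u=j/t\ge1$, the expression is at most
\[
\min\Big\{u^2,\ \frac{5u^2}{(2u-1)^2}\Big\}\le\frac{3+\sqrt5}{2}<3.
\]
So the formula is at most $3$ for the family $\{l_1,l_2\}$. But five copies of the type $(l_1,1,1)$ and two of $(l_2,3,1)$ have $\sum A=\sum B=23$ and $\sum C=7$. Lemma~\ref{lem:ring} gives $P\ge23/7>3$. \hfill$\Box$

\end{document}
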